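# Sketch Bellman Operators over Smooth Features: Contraction and Exponential Accuracy at Every Discount Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketch-DP and Sketch-TD (Wenliang et al., 2024) estimate $m$-dimensional mean embeddings of return distributions through linear updates fitted by least squares. Their existing guarantee bounds the limit superior of the Sketch-DP error by $O(1/((1-\gamma)m))$ for indicator features. We analyse the same algorithms for families of sigmoid, Gaussian and sinusoidal features that include a constant. Once $m$ exceeds a threshold independent of the environment and of $\gamma$, the sketch Bellman operator is a contraction with modulus $\gamma+(1-\gamma)e^{-cm}$, and both algorithms converge. For sigmoid and Gaussian features, the limiting embedding has error $O(e^{-cm})$, uniformly in $\gamma$. In all cases the limit determines expectations of analytic functions to accuracy $O(e^{-cm})$, and return distributions to Wasserstein accuracy $O(1/m)$. No $m$-dimensional mean embedding improves on these two rates, apart from the constants.

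## 1 Introduction

Distributional reinforcement learning predicts the law of the discounted return (Bellemare et al., 2017; 2023). One way to represent this law is by a *sketch*, a finite list of its statistics (Rowland et al., 2019). Wenliang et al. (2024) take these statistics to be expectations of features. They replace the Bellman backup by a matrix obtained from linear regression, which gives dynamic programming (DP) and temporal-difference (TD) algorithms that never reconstruct a distribution.

Their general error bound (their Proposition 4.3) assumes that the update maps embeddings of probability distributions to embeddings of probability distributions. They verify this for indicator features, and obtain an error of order $1/((1-\gamma)m)$ relative to the return range (their Proposition 4.4). Their experiments mainly use smooth features, for which least squares has no reason to preserve positivity, and for which they observe update matrices of Euclidean norm above one. They leave convergence for general sketches open.

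We prove convergence for sigmoid, hyperbolic tangent, Gaussian, error function and sinusoidal features, under explicit conditions on the anchors and frequencies. The result strengthens the earlier guarantee in four ways.

- No invariance of the set of embeddings is assumed.
- Both the DP and the TD iterates converge, from any normalised initial value.
- The error decays exponentially in $m$.
- Neither the error bound nor the required number of features depends on $\gamma$.

The last point is the main difficulty. When $m\ll1/(1-\gamma)$, a direct bound on the regression error is too large to be absorbed by discounting. We construct a seminorm that measures the components of a function that the features can only just resolve. Each backup decreases this seminorm by enough to pay for the regression error, up to an exponentially small remainder.

## 2 Background

### 2.1 Return distributions

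Fix a finite Markov decision process (MDP) with state space $\mathcal X$, finite reward set $\mathcal R$ and discount factor $\gamma\in[0,1)$, together with a policy $\pi$. The return $G^\pi(x)=\sum_t\gamma^tR_t$ from state $x$ has law $\eta^\pi(x)$. We write $\mathcal W_1$ for the 1-Wasserstein distance.

As in Proposition 4.4 of Wenliang et al. (2024), we work on an interval containing $r/(1-\gamma)$ for every $r\in\mathcal R$. After an affine change of the rewards this interval is $I=[-1,1]$. All slopes and distances are measured in these units. Put
$$\varepsilon=1-\gamma,\qquad f_r(z)=r+\gamma z .$$
The map $f_r$ contracts $I$ towards the point $r/\varepsilon\in I$.

### 2.2 Sketch Bellman operators

Let $\phi:I\to\mathbb R^m$ have linearly independent Lipschitz coordinates, one of which is the constant $1$. The target is $U^\pi(x)=\mathbb E[\phi(G^\pi(x))]$. We call $U:\mathcal X\to\mathbb R^m$ *normalised* if its constant coordinate is $1$ at every state.

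The regression distribution $\mu$ has a density on $I$ bounded above and away from zero; the uniform distribution is an example. The Bellman coefficients and the sketch Bellman operator are
$$B_r=\arg\min_B\ \mathbb E_{G\sim\mu}\|\phi(r+\gamma G)-B\phi(G)\|_2^2,\qquad(\mathcal T^\pi_\phi U)(x)=\mathbb E^\pi_x[B_RU(X')].$$
Sketch-DP iterates $U_{k+1}=\mathcal T_\phi^\pi U_k$. Sketch-TD performs the update
$$U(x_k)\leftarrow(1-\alpha_k)U(x_k)+\alpha_kB_{r_k}U(x_k').$$
Here $x_k$ and $\alpha_k\in[0,1]$ may depend on the past, and $(r_k,x_k')$ is a fresh transition from $x_k$ under $\pi$. We assume that almost surely $\sum_k\alpha_k^2<\infty$ and $\sum_{k:x_k=x}\alpha_k=\infty$ for each $x$.

Let $V$ be the span of the features, and $\Pi$ the orthogonal projection onto $V$ in $L^2(\mu)$. For $h=\beta^\top\phi\in V$ and $u\in\mathbb R^m$, write $u[h]=\beta^\top u$. Define
$$K_rh=h\circ f_r,\qquad A_r=\Pi K_r,\qquad E_r=K_r-A_r .$$
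The normal equations give
$$(B_ru)[h]=u[A_rh].\tag{1}$$
Since $A_r1=1$, both algorithms preserve normalisation. For a general function $g$, the number $U(x)[\Pi g]$ is the linear read-out of $\mathbb E[g(G^\pi(x))]$.

We write $\operatorname{Lip}(g)$ for the Lipschitz constant on $I$, $\|g\|_{\rm BL}=\max\{\sup_I|g|,\operatorname{Lip}(g)\}$, and $\|g\|_\mu$ for the $L^2(\mu)$ norm.

## 3 Smooth sketches

### 3.1 Feature families

Each family below consists of the constant and $n=m-1$ further features. The parameters $s$ and $d$ are fixed as $m$ grows.

- **(F1) Sigmoids.** The features are $\kappa(s(z-z_j))$, with $\kappa(x)=1/(1+e^{-x})$ and any slope $s>0$. The anchors $z_j$ are equally spaced over $[-1-d,1+d]$, where $2.4\le sd\le10$. Hyperbolic tangents of slope $s/2$ span the same space.
- **(F2) Gaussians and error functions.** The features are $\kappa(s(z-z_j))$, with $\kappa(x)=e^{-x^2/2}$ or $\kappa(x)=\int_0^xe^{-t^2/2}dt$, and any $s>0$. The anchors are distinct, symmetric about $0$, and bounded uniformly in $m$. In the Gaussian case $n$ is even.
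- **(F3) Sinusoids.** The features are $\cos(jsz)$ and $\sin(jsz)$ for $1\le j\le n/2$, with $n$ even and any $0<s<\pi$.

The product $sd$ is invariant under rescaling. The default tabular choices of Wenliang et al. (2024, Appendix B) correspond to $sd=4$.

### 3.2 A common structure

We treat these families together by comparing them with rational functions. The comparison uses the following data.

- Two fixed functions $\psi,W$, holomorphic near $I$ and real on $I$, with $\psi(\pm1)=\pm1$, and $\psi'>0$ and $W>0$ on $I$.
- For each $m$, a list $a_1,\dots,a_n$ of points in a fixed compact subset of the open unit disc. The list is closed under conjugation, and its empirical distribution converges weakly as $m\to\infty$.

For $\zeta$ near the unit circle and $g$ holomorphic near $I$, set
$$z(\zeta)=\psi^{-1}\Big(\frac{\zeta+\zeta^{-1}}2\Big),\qquad b(\zeta)=\prod_{j=1}^n\frac{\zeta-a_j}{1-a_j\zeta},\qquad\hat g(\zeta)=b(\zeta)\frac{g(z(\zeta))}{W(z(\zeta))}.$$
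Let $\|\cdot\|_\rho$ be the root mean square on the circle $|\zeta|=\rho$. Let $P_-$ and $P_+$ keep the negative and the non-negative powers of a Laurent series.

Among functions that are real on $I$, those with $P_-\hat g=0$ form the $m$-dimensional space
$$\mathcal Q=\Big\{W\,\frac{P(\psi)}{\prod_j(1+a_j^2-2a_j\psi)}:\ P\text{ a real polynomial of degree at most }n\Big\}.$$
Indeed, $(g/W)\prod_j(1+a_j^2-2a_j\psi)=\zeta^{-n}\hat g\prod_j(1-a_j\zeta)^2$. This function is invariant under $\zeta\mapsto1/\zeta$, and has no power below $\zeta^{-n}$ exactly when $P_-\hat g=0$.

Finally, put $Z(\theta)=z(e^{i\theta})$ and
$$w_m(\theta)=\frac1n\sum_j\frac{1-a_j^2}{1+a_j^2-2a_j\cos\theta},\qquad w=\lim_m w_m .$$
Define the *resolution density* $p$ on $(-1,1)$ by $p(Z(\theta))=w(\theta)/(\pi|Z'(\theta)|)$.

**Definition 3.1 (Admissible families).** Consider feature spaces $V\ni1$ of dimension $m\to\infty$, whose elements are real on $I$ and holomorphic on a fixed neighbourhood of $I$. The family is *admissible* if there are data as above with the following two properties. First, for every $\rho<1$ sufficiently close to $1$,
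$$\sup_{h\in V\setminus\{0\}}\|P_-\hat h\|_\rho/\|\hat h\|_\rho\longrightarrow0 .\tag{2}$$
Second,
$$p(z)+(z-z_0)p'(z)>0\qquad\text{for }z\in(-1,1),\ z_0=\pm1 .\tag{3}$$

*Remark 3.2 (Interpretation).* Condition (2) says that $V$ is close to $\mathcal Q$. Informally, an element $h$ of $\mathcal Q$ has local frequency at most $\pi np(z)$ at $z$, so $h\circ f_r$ has local frequency at most $\pi n\gamma p(f_r(z))$. Condition (3) makes the second quantity smaller than the first.

## 4 Convergence analysis

We first bound the error of one backup and then propagate it. Throughout, $\Omega$ is any fixed bounded complex neighbourhood of $I$. We write $\mathcal H$ for the set of holomorphic functions on $\Omega$ that are real on $I$ and bounded by $1$. Proofs of the propositions are in Appendix A.

**Proposition 4.1 (One-step bound).** *For an admissible family there are $c,C,m_0>0$, depending only on the family, $\mu$ and $\Omega$, such that the following holds. For every $m\ge m_0$ and $\gamma\in[0,1)$ there is a seminorm $S$ on $V$, vanishing on constants, with*
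$$\|E_rh\|_{\rm BL}+S(A_rh)\le\gamma S(h)+\varepsilon\delta\operatorname{Lip}(h)\qquad(h\in V,\ r\in\varepsilon I),\tag{4}$$
*where $\delta=e^{-cm}$. Moreover,*
$$\|E_rh\|_{\rm BL}\le Cm^3e^{-c\varepsilon m}\operatorname{Lip}(h)\qquad(h\in V,\ r\in\varepsilon I),\tag{5}$$
$$S(\Pi g)+\|g-\Pi g\|_{\rm BL}\le Ce^{-cm}\qquad(g\in\mathcal H).\tag{6}$$

Inequality (4) makes $S$ a storage function in the sense of Willems (1972). The next result applies to any feature map as in Section 2.2.

**Proposition 4.2 (Error propagation).** *Suppose that (4) holds for some $\delta\in(0,1/2]$ and some seminorm $S$ vanishing on constants. Then $\mathcal T^\pi_\phi$ is a contraction on normalised sketches with modulus $\gamma+\varepsilon\delta$, in a norm on their differences. Let $U_\infty$ be its fixed point. From any normalised initial value, Sketch-DP converges to $U_\infty$, and Sketch-TD does so almost surely.*

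*If each $U_0(x)$ is the embedding of a distribution on $I$, then the Sketch-DP iterates satisfy, for all $0\le k\le\infty$, $x\in\mathcal X$ and $h\in V$,*
$$|U_k(x)[h]-U^\pi(x)[h]|\le2(\gamma^k+\delta)\operatorname{Lip}(h)+2S(h).\tag{7}$$

Together, the two propositions give the main result.

**Theorem 4.3.** *For an admissible family there are $c,C,m_0>0$, depending only on the family, $\mu$ and $\Omega$, such that the following holds for all $m\ge m_0$, all $\gamma\in[0,1)$, and every MDP and policy as in Section 2.1.*

*(a) The operator $\mathcal T_\phi^\pi$ is a contraction on normalised sketches with modulus $\gamma+(1-\gamma)e^{-cm}$. From any normalised initial value, Sketch-DP converges to its fixed point $U_\infty$, and Sketch-TD does so almost surely.*

*(b) If Sketch-DP starts from embeddings of distributions on $I$, then for $0\le k\le\infty$,*
$$\max_x\ \sup_{g\in\mathcal H}\big|U_k(x)[\Pi g]-\mathbb E[g(G^\pi(x))]\big|\le C(\gamma^k+e^{-cm}).$$

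*(c) If $(1-\gamma)m\ge C\log m$, then for every $h\in V$,*
$$\max_x|U_\infty(x)[h]-U^\pi(x)[h]|\le e^{-c(1-\gamma)m}\operatorname{Lip}(h).$$

*(d) There is a map $\iota$ from $\mathbb R^m$ to probability distributions on $I$, independent of the MDP, $\pi$ and $\gamma$, such that*
$$\max_x\mathcal W_1\big(\iota(U_\infty(x)),\eta^\pi(x)\big)\le C/m .$$

*Proof.* Part (a) follows directly from the two propositions. For (b), apply (7) to $h=\Pi g$. By (6) and Cauchy's estimate, $\operatorname{Lip}(h)\le C$, while $S(h)$ and $\sup_I|g-h|$ are at most $Ce^{-cm}$.

For (c), inequality (5) shows that (4) also holds with $S=0$ and $\delta=Cm^3e^{-c\varepsilon m}/\varepsilon$. If $\varepsilon m$ exceeds a large multiple of $\log m$, then $2\delta\le e^{-c\varepsilon m/2}$. Now apply (7) with $k=\infty$.

For (d), let $T_j$ be the Chebyshev polynomials, so that $\sup_\Omega|T_j|\le C^j$. Take $J=\lfloor c'm\rfloor$ with $c'>0$ small. By (b), $U_\infty(x)[\Pi T_j]$ is within $Ce^{-cm/2}$ of $\mathbb E[T_j(G^\pi(x))]$ for all $j\le J$. Let $\iota(u)$ minimise
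$$\max_{j\le J}\Big|\int T_j\,d\nu-u[\Pi T_j]\Big|$$
over probability distributions $\nu$ on $I$. The first $J$ Chebyshev moments of $\iota(U_\infty(x))$ and $\eta^\pi(x)$ then differ by at most $2Ce^{-cm/2}$.

By Jackson's theorem, a 1-Lipschitz function vanishing at $0$ is uniformly within $C/J$ of a polynomial of degree $J$. This polynomial is bounded by a constant on $I$, and hence so are its Chebyshev coefficients. Kantorovich duality bounds the Wasserstein distance by $C/J+CJe^{-cm/2}=O(1/m)$. ∎

### 4.1 Concrete examples

**Proposition 4.4.** *The families (F1), (F2) and (F3) are admissible.*

The features in (F1) and (F2) are uniformly bounded on a fixed complex neighbourhood of $I$, and $\Pi\phi_i=\phi_i$. Theorem 4.3(b) therefore gives the following.

**Corollary 4.5.** *For (F1) and (F2), with $m\ge m_0$ and Sketch-DP started from embeddings of distributions on $I$,*
$$\max_{x,i}|U_k(x)_i-U^\pi(x)_i|\le C(\gamma^k+e^{-cm}).$$
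*The constants $c,C,m_0$ do not depend on $\gamma$, the MDP or the policy.*

For comparison, Proposition 4.4 of Wenliang et al. (2024) gives $2(3+2\gamma)/((1-\gamma)m)$ for indicator features, in the norm $\frac2m\sum_i|u_i|\le2\max_i|u_i|$. For embedding accuracy $\tau$, their bound asks for order $1/((1-\gamma)\tau)$ indicators, whereas $O(\log(1/\tau))$ sigmoids suffice. For indicators that norm also approximates $\mathcal W_1$. Parts (c) and (d) of Theorem 4.3 are our statements on the Wasserstein scale, and (d) has no factor $1/(1-\gamma)$.

### 4.2 Optimality

Up to constants, no mean embedding permits better rates than (b) and (d), even when the embedding is known exactly.

**Proposition 4.6.** *Let $\phi:I\to\mathbb R^m$ be any map with a coordinate equal to $1$, and let $\gamma\in[0,1)$. There are an MDP, a state $x$ and two policies with the same $U^\pi(x)$, whose return distributions $\nu_+,\nu_-$ at $x$ satisfy*
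$$\mathcal W_1(\nu_+,\nu_-)\ge\frac2m,\qquad\sup_{g\in\mathcal H}\Big|\int g\,d(\nu_+-\nu_-)\Big|\ge(e\operatorname{diam}\Omega)^{-m}.$$

## 5 Related work

The algorithms and feature families are those of Wenliang et al. (2024), who also append a constant feature in their deep RL agent. We know of no earlier convergence theorem for these algorithms with the smooth features considered here.

Polynomial features admit exact dynamic programming (Sobel, 1982), and are essentially the only mean embeddings that do (Rowland et al., 2019). Bringas Miranda et al. (2026) use exact moments to obtain Wasserstein error $O(1/m)$ with no horizon factor, and show that quantile dynamic programming can incur such a factor. Their bound rests on the moment-matching argument of Kong and Valiant (2017), which we also use for Theorem 4.3(d). The new content of (d) is that sketches which are not Bellman closed attain this rate, although the backup is approximated at every step.

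Rowland et al. (2018) analyse categorical projections. Cai et al. (2026) fit mixtures of distributions by matching characteristic functions. Debes and Tuytelaars (2026) study when the exact distributional Bellman operator contracts a maximum mean discrepancy. These results concern operators other than $\mathcal T^\pi_\phi$.

The matrix $B_r$ is a least-squares approximation of a composition operator, as in extended dynamic mode decomposition. For a fixed holomorphic system, exponential convergence of polynomial and trigonometric approximations has been proved by Bandtlow and Slipantschuk (2020), Wormell (2023) and Akindji et al. (2024), among others. Our use of nested complex domains for (5) follows this tradition. Wormell also analyses weighted least-squares projections in Hardy spaces, which is close in spirit to Lemma A.3. The use of Blaschke products and outer functions in approximation goes back to Walsh (1935) and Szegő (1939). The additional ingredients here are inequality (4), which stays uniform as the maps $f_r$ approach the identity, and the verification of admissibility.

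## 6 Conclusion

For the main smooth feature families of the Bellman sketch framework, least-squares backups are contractive and exponentially accurate, uniformly in the discount factor. The constants depend on the slope and are not explicit. We assume exact arithmetic and unregularised regression against a density, whereas implementations use a grid and often a small ridge term. We have not shown that (3), or the restrictions on the anchors, are necessary. Slopes that grow with $m$ and non-smooth features remain to be treated.

## Appendix A: Proofs

### A.1 Proof of Proposition 4.1

Throughout, $m$ is sufficiently large. The positive constants $c,C$ may change from line to line. These constants, and all $o(1)$ terms as $m\to\infty$, are independent of $\gamma$, $r$, $h$ and $g$.

We repeatedly use that $\|P_+u\|_\rho$ increases with $\rho$, while $\|P_-u\|_\rho$ decreases. By Cauchy's estimates, the first norm controls $P_+u$ and its derivative on any fixed smaller disc. The second controls $P_-u$ and its derivative outside any fixed larger disc.

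Let $\Omega_\rho=\{z(\zeta):\rho\le|\zeta|\le1\}$, the preimage under $\psi$ of a filled ellipse around $I$. Take $\rho_0<1$ so close to $1$ that:

- $\Omega_{\rho_0}\subset\Omega$, and (2) holds at $\rho_0$;
- $\sup_{m,j}|a_j|<\rho_0$;
- $W$, $1/W$ and all elements of $V$ are holomorphic near $\Omega_{\rho_0}$.

Define $\Gamma(z(\zeta))=-n^{-1}\log|b(\zeta)|$ for $\rho_0\le|\zeta|\le1$. This function is continuous on $\Omega_{\rho_0}$ and vanishes on $I$.

**Lemma A.1 (Geometry).** *After increasing $\rho_0$, there are fixed radii $\rho_0<\rho_1<\rho_2<\rho_3<1$ such that $\Gamma(z(\zeta))\asymp\log(1/|\zeta|)$, $f_r(\Omega_{\rho_2})\subset\Omega_{\rho_1}$, and*
$$\Gamma(f_r(z))\le\Gamma(z)-c\varepsilon\qquad\text{for }z\in\partial\Omega_{\rho_2}\cup\partial\Omega_{\rho_3}.\tag{8}$$
*In particular, $|b|\le e^{-cm}$ on the circles of radii $\rho_2$ and $\rho_3$.*

*Proof.* We have $\frac{d}{d\theta}\log b(e^{i\theta})=inw_m(\theta)$. The functions $w_m$ are holomorphic and converge uniformly on a fixed strip around the real axis. On that axis $w_m$ is an average of Poisson kernels, since $b$ is a Blaschke product, so $c\le w_m\le C$. Integrating vertically gives $\Gamma(Z(\theta))\asymp\operatorname{Im}\theta$ for small $\operatorname{Im}\theta\ge0$.

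For $z_0\in I$ put
$$\sigma_m(\theta)=\frac{(Z(\theta)-z_0)\,w_m(\theta)}{Z'(\theta)} .$$
We claim that $\operatorname{Im}\sigma_m(\theta)\ge c\operatorname{Im}\theta$ on a fixed strip above the real axis. Since $\sigma_m$ is affine in $z_0$, it suffices to consider $z_0=\pm1$. We treat $z_0=1$; the other case exchanges the roles of $\theta=0$ and $\theta=\pi$.

The function $\sigma_m$ is $2\pi$-periodic and real on the real axis. Its singularity at $0$ is removable. At $\pi$ it has a simple pole with residue $-2\psi'(-1)w_m(\pi)\le-c$, and its regular part there is uniformly bounded. Hence, in a small fixed disc around $\pi$ and for $\operatorname{Im}\theta>0$,
$$\operatorname{Im}\sigma_m(\theta)\ge\big(c|\theta-\pi|^{-2}-C\big)\operatorname{Im}\theta\ge\operatorname{Im}\theta .$$
Away from the poles, $\sigma_m$ converges uniformly with its derivatives to an odd function $\sigma$. For $0<\theta<\pi$ and $z=Z(\theta)$ we have $\sigma(\theta)=-\pi(z-1)p(z)$, so by (3),
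$$\sigma'(\theta)=\pi|Z'(\theta)|\,\big(p(z)+(z-1)p'(z)\big)>0 .$$
Also $\sigma'(0)=w(0)/2>0$. By compactness, $\sigma_m'\ge c$ on the real axis away from the poles. Taylor's formula in the imaginary direction proves the claim. Increase $\rho_0$ so that both estimates hold for $0<\operatorname{Im}\theta\le\log(1/\rho_0)$.

Now take $z_0=r/\varepsilon$ and follow the path $z_t=z_0+e^{-t}(z-z_0)$, which reaches $f_r(z)$ when $e^{-t}=\gamma$. While $z_t=Z(\theta_t)$ lies in $\Omega_{\rho_0}\setminus I$,
$$\frac d{dt}\Gamma(z_t)=-\operatorname{Im}\sigma_m(\theta_t)\le-c\,\Gamma(z_t).$$
If the path reaches $I$, it stays there.

Fix $\rho_1\in(\rho_0,1)$. Choose $\rho_2$ so that $\max_{\Omega_{\rho_2}}\Gamma<\min_{\partial\Omega_{\rho_1}}\Gamma$ for all large $m$, and fix $\rho_3\in(\rho_2,1)$. A path starting in $\Omega_{\rho_2}$ cannot leave $\Omega_{\rho_1}$. Taking $c\le1$, we obtain
$$\Gamma(f_r(z))\le\gamma^c\,\Gamma(z)\le(1-c\varepsilon)\Gamma(z),$$
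with the case $\gamma=0$ following by continuity. On the two boundary curves $\Gamma$ is bounded below, which gives (8). ∎

By Lemma A.1, $|b|\ge c$ for $1-1/m\le|\zeta|\le1$. The set $\Omega_{1-1/m}$ contains the $c/m^2$-neighbourhood of $I$. Thus Cauchy's estimate gives, for $g$ holomorphic near $\Omega_{\rho_3}$,
$$\|g\|_{\rm BL}\le Cm^2\sup_{\rho_3\le|\zeta|\le1}|\hat g(\zeta)|.\tag{9}$$

**Lemma A.2 (Growth).** *Every $h\in V$ satisfies*
$$\|P_-\hat h\|_{\rho_0}\le o(1)\|\hat h\|_\rho\quad\text{uniformly for }\rho_0\le\rho\le1,\tag{10}$$
$$|h|\le Ce^{n\Gamma}\sup_I|h|\ \text{ on }\Omega_{\rho_1},\qquad\|h\|_{\rm BL}\le Cm^3\|h\|_\mu.\tag{11}$$

*Proof.* By (2), $\|P_-\hat h\|_{\rho_0}\le o(1)\|P_+\hat h\|_{\rho_0}$. Monotonicity gives (10).

Taking $\rho=1$ shows that $|P_-\hat h|\le C\sup_I|h|$ for $|\zeta|\ge\rho_1$. The maximum principle gives a bound of the same form for $P_+\hat h=\hat h-P_-\hat h$ in the unit disc. This proves the first part of (11).

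Now (9) gives $\|h\|_{\rm BL}\le Cm^2\sup_I|h|$. Hence $|h|\ge\frac12\sup_I|h|$ on a subinterval of length $c/m^2$, and so $\sup_I|h|\le Cm\|h\|_\mu$. ∎

We next define the seminorm behind $S$. The substitution $z=Z(\theta)$ gives a fixed even weight $\omega(\theta)\asymp|\sin\theta|$ with
$$\|g\|_\mu^2=\frac1{2\pi}\int_{-\pi}^{\pi}|(g/W)(Z(\theta))|^2\,\omega(\theta)\,d\theta .$$
Since $\log\omega$ is integrable, there is an outer function $D$ with $|D(e^{i\theta})|^2=\omega(\theta)$ almost everywhere. It is bounded, holomorphic and zero-free in the open unit disc. By Beurling's theorem, the functions $D\zeta^k$, $k\ge0$, span a dense subspace of the Hardy space $H^2$ (Duren, 1970). Set
$$\langle g\rangle=\|P_+(D\hat g)\|_{\rho_3}.$$
The Laurent coefficients of $D\hat g$ are the Fourier coefficients of its values on the unit circle. Their $\ell^2$ norm is therefore $\|g\|_\mu$.

**Lemma A.3 (Regression residuals).** *Let $g$ be holomorphic near $\Omega_{\rho_2}$ and real on $I$, and let $g_\perp=g-\Pi g$. Then*
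$$\|g_\perp\|_{\rm BL}\le Cm^3\|\hat g\|_{\rho_2},\qquad\langle g_\perp\rangle\le o(1)\|\hat g\|_{\rho_2}.$$

*Proof.* We first construct an approximant to $g$ in $V$. Put $y=P_-\hat g$, and define $Qg$ by
$$(Qg/W)(z(\zeta))=y(\zeta)/b(\zeta)+y(1/\zeta)\,b(\zeta).$$
Since $b(1/\zeta)=1/b(\zeta)$, the right side is invariant under $\zeta\mapsto1/\zeta$. It is real on the unit circle, because $y$ and $b$ have real coefficients. Thus $Qg$ is holomorphic near $\Omega_{\rho_2}$ and real on $I$.

We have $\widehat{Qg}=y(\zeta)+b^2y(1/\zeta)$, and the last term is holomorphic in the unit disc. Hence $v=g-Qg$ belongs to $\mathcal Q$, and
$$\|\widehat{Qg}\|_{\rho_2}\le2\|y\|_{\rho_2},\qquad\sup_{\rho_3\le|\zeta|\le1}|\widehat{Qg}|\le C\|y\|_{\rho_2}.$$

For $h\in V$ the first estimate also holds at radius $\rho_0$, so (10) gives $\|\widehat{Qh}\|_{\rho_0}\le\frac12\|\hat h\|_{\rho_0}$. The map $1-Q:V\to\mathcal Q$ is therefore injective, and it is bijective because both spaces have dimension $m$. Choose $h\in V$ with $h-Qh=v$. Then
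$$\|\hat h\|_{\rho_0}\le2\|\hat v\|_{\rho_0}\le2\|\hat v\|_{\rho_2}\le6\|\hat g\|_{\rho_2}.$$
Since $g-h=Qg-Qh$, a further use of (10) gives
$$\sup_{\rho_3\le|\zeta|\le1}|\hat g-\hat h|\le C\|P_-\hat g\|_{\rho_2}+o(1)\|\hat g\|_{\rho_2}.\tag{12}$$
In particular, $\|g_\perp\|_\mu\le\|g-h\|_\mu\le C\|\hat g\|_{\rho_2}$. Writing $g_\perp=(g-h)-\Pi(g-h)$ and applying (9) and (11) proves the first assertion.

For the second, fix $k\ge0$ and define $g_k$ by $(g_k/W)(z(\zeta))=b\zeta^{-k}+\zeta^k/b$. Then $\hat g_k=\zeta^k+b^2\zeta^{-k}$. Since $|b|\le e^{-cm}$ at radius $\rho_2$, inequality (12) shows that the $L^2(\mu)$ distance from $g_k$ to $V$ tends to zero. The symmetry $\theta\mapsto-\theta$ and the orthogonality of $g_\perp$ to $V$ give
$$\frac1{2\pi}\int_{-\pi}^\pi D\widehat{g_\perp}\;\overline{D\zeta^k}\,d\theta=\frac12\int g_\perp g_k\,d\mu=o(1)\|g_\perp\|_\mu ,$$
uniformly in $g$.

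By Beurling's theorem and Cauchy–Schwarz, the left side remains $o(1)\|g_\perp\|_\mu$ when $D\zeta^k$ is replaced by $\zeta^k$. So each fixed coefficient $t_k$, $k\ge0$, of $D\widehat{g_\perp}$ is $o(1)\|g_\perp\|_\mu$. Also $|t_k|\le\|g_\perp\|_\mu$ for all $k$. Dominated convergence gives
$$\langle g_\perp\rangle^2=\sum_{k\ge0}\rho_3^{2k}|t_k|^2=o(1)\|g_\perp\|_\mu^2,$$
and the second assertion follows. ∎

**Lemma A.4 (Dissipation).** *There is a fixed $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, $\lambda=\min\{1,m\varepsilon\}$ and $h\in V$,*
$$\|E_rh\|_{\rm BL}\le Cm^3\lambda\langle h\rangle,\qquad\langle A_rh\rangle\le(1-c\lambda)\langle h\rangle+C\varepsilon e^{-cm}\|h\|_\mu .$$

*Proof.* Write $H=D\hat h$ and $H_\pm=P_\pm H$. We have $H_-=P_-(DP_-\hat h)$, and $1/D$ is bounded at radius $\rho_3$. Thus (10) gives
$$\|H_-\|_{\rho_0}\le o(1)\|H\|_{\rho_3}\le o(1)\big(\langle h\rangle+\|H_-\|_{\rho_0}\big),$$
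and hence
$$\|H_-\|_{\rho_0}\le o(1)\langle h\rangle.\tag{13}$$
In particular, $H$ and $H'$ are bounded by $C\langle h\rangle$ on a fixed neighbourhood of the circle of radius $\rho_2$.

Near the circles of radii $\rho_2$ and $\rho_3$, the map $z(\zeta)$ is conformal. For small $\varepsilon_0$, we can therefore write $f_r(z(\zeta))=z(F(\zeta))$ on these circles, with $|F(\zeta)-\zeta|\le C\varepsilon$. Put $Y=Db/(W\circ z)$ and $M=Y/(Y\circ F)$. Then
$$D\widehat{K_rh}=M\cdot(H\circ F).$$
By (8), $|M|\le(1+C\varepsilon)e^{-cn\varepsilon}$. The logarithmic derivative of $Y$ is $O(m)$ near both circles, so $M=\exp(O(m\varepsilon))$. For a fixed $c_1>0$ it follows that
$$|M|\le e^{-c_1m\varepsilon},\qquad|M-1|\le C\lambda.\tag{14}$$

*The residual.* Since $\varepsilon\le\lambda$,
$$\|\widehat{K_rh}-\hat h\|_{\rho_2}\le C\|M(H\circ F-H)+(M-1)H\|_{\rho_2}\le C\lambda\langle h\rangle .$$
Apply Lemma A.3 to $g=K_rh-h$, whose residual is $E_rh$. This gives the first assertion, and also
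$$\langle E_rh\rangle\le o(1)\lambda\langle h\rangle.\tag{15}$$

*The exact backup.* Split $H_+=H_{\rm lo}+H_{\rm hi}$, where $H_{\rm lo}$ contains the powers up to $\beta m$, for a fixed $\beta>0$. Then $\|H_{\rm lo}^{(j)}\|_{\rho_3}\le(\beta m/\rho_3)^j\langle h\rangle$ for all $j$. Taylor's formula gives, if $\beta$ is small enough,
$$\|H_{\rm lo}\circ F-H_{\rm lo}\|_{\rho_3}\le(e^{C\beta m\varepsilon}-1)\langle h\rangle\le(e^{c_1m\varepsilon/2}-1)\langle h\rangle .$$
The coefficients of $H_{\rm hi}$ are at most $\|h\|_\mu$ in modulus, so $|H_{\rm hi}'|\le Ce^{-cm}\|h\|_\mu$ for $|\zeta|\le(1+\rho_3)/2$. This and (13) give
$$\|H_{\rm hi}\circ F-H_{\rm hi}\|_{\rho_3}\le C\varepsilon e^{-cm}\|h\|_\mu,\qquad\|H_-\circ F-H_-\|_{\rho_3}\le o(1)\varepsilon\langle h\rangle .$$
On the circle of radius $\rho_3$, since $P_+H_-=0$,
$$P_+(D\widehat{K_rh})=P_+\big[MH_++(M-1)H_-+M(H\circ F-H)\big].$$
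Combining the three estimates above with (13) and (14), we obtain
$$\langle K_rh\rangle\le\big(e^{-c_1m\varepsilon/2}+o(1)\lambda\big)\langle h\rangle+C\varepsilon e^{-cm}\|h\|_\mu .$$
Finally, $e^{-c_1m\varepsilon/2}\le1-c\lambda$ and $\langle A_rh\rangle\le\langle K_rh\rangle+\langle E_rh\rangle$. Together with (15), this proves the second assertion. ∎

*Proof of Proposition 4.1.* Neither (4) nor (5) changes when a constant is added to $h$. We may therefore assume that $\mu(h):=\int h\,d\mu=0$, so that $\sup_I|h|\le2\operatorname{Lip}(h)$.

By (8) and (11), $\|\widehat{K_rh}\|_{\rho_2}\le Ce^{-c\varepsilon m}\operatorname{Lip}(h)$. Lemma A.3 then gives (5).

If $\varepsilon>\varepsilon_0$, take $S=0$. In this case (4) follows from (5), after decreasing $c$.

If $\varepsilon\le\varepsilon_0$, take
$$S(h)=m^4\langle h-\mu(h)\rangle .$$
Since $1\in V$, we have $|\mu(A_rh)|=|\mu(K_rh-h)|\le2\varepsilon\operatorname{Lip}(h)$. Also $\langle1\rangle\le Ce^{-cm}$ by Lemma A.1. Lemma A.4 yields
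$$\|E_rh\|_{\rm BL}+S(A_rh)\le(1-c\lambda+C\lambda/m)S(h)+Cm^4\varepsilon e^{-cm}\operatorname{Lip}(h).$$
Lemma A.4 keeps its constants when $\varepsilon_0$ is decreased, so we may assume $\varepsilon_0\le c/2$. For large $m$, the coefficient of $S(h)$ is then at most $1-c\lambda/2\le1-\varepsilon=\gamma$. This proves (4), again after decreasing $c$.

For $g\in\mathcal H$, Lemma A.1 gives $\|\hat g\|_{\rho_2}+\langle g\rangle\le Ce^{-cm}$. Moreover,
$$S(\Pi g)\le m^4\big(\langle g\rangle+\langle g-\Pi g\rangle+\langle1\rangle\big).$$
Lemma A.3 now gives (6). ∎

### A.2 Proof of Proposition 4.2

*Contraction.* Let $N=\operatorname{Lip}+S$, a norm on $V$ modulo constants, and let $\bar\gamma=\gamma+\varepsilon\delta$. By (4),
$$N(A_rh)\le\gamma\operatorname{Lip}(h)+\|E_rh\|_{\rm BL}+S(A_rh)\le\bar\gamma N(h).$$
On vectors with $u[1]=0$, define $\|u\|_*=\sup_{N(h)\le1}|u[h]|$. By (1), $\|B_ru\|_*\le\bar\gamma\|u\|_*$. Hence $\mathcal T_\phi^\pi$ is a $\bar\gamma$-contraction for the distance $\max_x\|U(x)-U'(x)\|_*$, and Sketch-DP converges to its unique normalised fixed point.

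*Error bound.* Fix a finite $k$. Along a trajectory from $x$, put $h_0=h$ and $h_{j+1}=A_{R_j}h_j$. Summing (4), and using $\operatorname{Lip}(h_j)\le\bar\gamma^jN(h)$, gives
$$\sum_{j\ge0}\|E_{R_j}h_j\|_{\rm BL}\le S(h)+\frac{\varepsilon\delta}{1-\bar\gamma}N(h)\le2S(h)+2\delta\operatorname{Lip}(h).$$
Given the trajectory, draw $G_k$ from a distribution on $I$ with embedding $U_0(X_k)$. For $j<k$, set $G_j=R_j+\gamma G_{j+1}\in I$. By (1), $U_k(x)[h]=\mathbb E[h_k(G_k)]$. Also
$$h(G_0)-h_k(G_k)=\sum_{j<k}(E_{R_j}h_j)(G_{j+1}),$$
and $G_0$ is within $2\gamma^k$ of the return of the trajectory. Taking expectations proves (7) for finite $k$. The case $k=\infty$ follows by taking limits.

*Sketch-TD.* We use Proposition 4.4 of Bertsekas and Tsitsiklis (1996), which concerns iterations
$$\theta_{k+1}(i)=(1-\alpha_k(i))\theta_k(i)+\alpha_k(i)\big((\mathsf H\theta_k)(i)+\xi_k(i)\big).$$
Such an iteration converges almost surely to the fixed point of $\mathsf H$ under three conditions:

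- $\mathsf H$ is a contraction in the maximum norm;
- the step sizes of each coordinate have infinite sum and finite sum of squares;
- the noise has conditional mean zero and conditional variance at most $C(1+\|\theta_k\|^2)$.

Fix $\gamma'\in(\bar\gamma,1)$. Choose finitely many $v_j\in V$ with $N(v_j)\le1$ whose absolutely convex hull contains, modulo constants, the ball $\{N\le\bar\gamma/\gamma'\}$. Then, modulo constants,
$$A_rv_i=\sum_jM_{ij}(r)v_j,\qquad\sum_j|M_{ij}(r)|\le\gamma'.$$
Put $\theta_k(x,i)=(U_k(x)-U_\infty(x))[v_i]$. When $x_k=x$, the TD target for this coordinate is
$$\sum_jM_{ij}(r_k)\,\theta_k(x_k',j)+\big(B_{r_k}U_\infty(x_k')-U_\infty(x)\big)[v_i].$$
The last term is bounded and has conditional mean zero. The conditional mean of the first term defines a linear $\gamma'$-contraction in the maximum norm, and its conditional variance is at most $\|\theta_k\|_\infty^2$. Hence $\theta_k\to0$ almost surely. The $v_j$ and $1$ span $V$, so $U_k\to U_\infty$. ∎

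### A.3 Proof of Proposition 4.4

Put $v_j=2a_j/(1+a_j^2)$. This maps the unit disc conformally onto the plane cut along $(-\infty,-1]$ and $[1,\infty)$, so we may specify the $v_j$ instead of the $a_j$. The denominator in $\mathcal Q$ is proportional to $\prod_j(1-v_j\psi)$, and
$$p\ \propto\ \frac{\psi'}{\sqrt{1-\psi^2}}\ \lim_m\frac1n\sum_j\frac{\sqrt{1-v_j^2}}{1-v_j\psi}.\tag{16}$$

Condition (3) holds whenever $q=1/p$ is strictly concave and vanishes at $\pm1$. Indeed, (3) is equivalent to $q(z)+(z_0-z)q'(z)>0$, which is the tangent line inequality at $z_0$.

**Sinusoids.** Take $W=1$, $T=\tan(s/2)$ and $\psi(z)=\tan(sz/2)/T$. Let $v_j=\pm iT$, each repeated $n/2$ times. The half-angle substitution shows that $V=\mathcal Q$, so (2) holds.

Since $\psi'\propto1+T^2\psi^2$, equation (16) gives $1/p\propto\sqrt{1-\psi^2}$. This is strictly concave because $\tan^2$ is strictly convex. Thus (3) holds.

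**Sigmoids.** In this part write $\ell=s/2$, $x=\ell z$ and $u_j=\ell z_j$. Each feature is an affine function of
$$\tanh(x-u_j)=\frac{\tanh x-\tanh u_j}{1-\tanh x\tanh u_j}.$$
With $W=1$, $\psi=\tanh x/\tanh\ell$ and $v_j=\tanh\ell\tanh u_j$, we again have $V=\mathcal Q$. It remains to verify (3).

The $u_j$ equidistribute in $[-\ell',\ell']$, where $\ell'=\ell+sd/2$. Put
$$X=\cosh x,\quad\Lambda=\cosh\ell,\quad q=\frac X{\sqrt{\Lambda^2-X^2}},\quad y=\operatorname{arsinh}\frac{\sinh\ell'}\Lambda,\quad t=\tanh y .$$
Equation (16), symmetrisation in $u$, and the substitution $v=\sinh u$ give
$$p\propto\frac1{\sqrt{\Lambda^2-X^2}}\int_{-\ell'}^{\ell'}\frac{\sqrt{\Lambda^2+\sinh^2u}}{\cosh(x-u)}\,du=2q\int_0^{\sinh\ell'}\frac{\sqrt{\Lambda^2+v^2}}{X^2+v^2}\,dv=2\Big(yq+\arctan\frac tq\Big).$$
Condition (3) is unchanged by scaling, so we take $p=yq+\vartheta$, with $\vartheta=\arctan(t/q)$. Since $p$ is even, (3) reduces to
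$$(\ell-x)\,\partial_xp<p\qquad(-\ell<x<\ell).\tag{17}$$

We have $\sinh(sd/2)\le\sinh\ell'/\Lambda\le e^{sd/2}$, so the assumption on $sd$ gives $1.2\le y\le5.7$. In particular $yt\ge1.2\tanh1.2>1$, and
$$\partial_qp=y-\frac t{q^2+t^2}>y-\frac1t>0 .$$
As $\partial_xq=q(1+q^2)\tanh x$, inequality (17) holds for $x\le0$.

For $x>0$ we use
$$(\ell-x)\tanh x\le\int_x^\ell\tanh u\,du=\tfrac12\log(1+q^{-2}).$$
This gives $(\ell-x)\partial_xq\le q\Theta$, where $\Theta=\frac12(1+q^2)\log(1+q^{-2})$. It therefore suffices to prove
$$yq(\Theta-1)<\vartheta+\Theta\sin\vartheta\cos\vartheta.\tag{18}$$
This is immediate if $\Theta\le1$, so suppose $\Theta>1$.

The function $\Theta$ decreases in $q$ and is below $0.995$ at $q=0.51$, so $q<0.51$. Then $t/q>1.6>\tan1$, and so $\vartheta>1$. Since $\vartheta+\frac12\sin2\vartheta$ is increasing, the right side of (18) exceeds $1+\frac12\sin2>1.45$.

For the left side, the inequalities $q^2\log(1+q^{-2})\le1$ and $\log a\le a/e$ give
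$$\Theta-1\le\log\sqrt{(1+q^{-2})/e}\le e^{-3/2}\sqrt{1+q^{-2}} .$$
The left side of (18) is thus at most $5.7\,e^{-3/2}\sqrt{1+0.51^2}<1.43$. This proves (3).

**Gaussians and error functions.** Take $\psi(z)=z$, $a_j=0$ and $W=e^{-s^2z^2/2}$. Then $1/p\propto\sqrt{1-z^2}$, so (3) holds. We verify (2) for any fixed $\rho\in(0,1)$.

For an entire function $v$, let $v_k$ now denote its Chebyshev coefficients, defined by $v(z(\zeta))=\sum_{k\in\mathbb Z}v_{|k|}\zeta^k$. Take $h=Wv\in V$ with $\|\hat h\|_\rho=1$. Since $b=\zeta^n$,
$$|v_k|\le\rho^{k-n}\quad(k\ge0),\qquad\|P_-\hat h\|_\rho^2=\sum_{k>n}\rho^{2(n-k)}|v_k|^2.\tag{19}$$

Let $Jv$ be the antiderivative of $v$ with $(Jv)_0=0$. Then $(Jv)_k=(v_{k-1}-v_{k+1})/(2k)$ for $k\ge1$. Induction on $j$ gives, for $k\ge j\ge1$,
$$|(J^jv)_k|\le\rho^{k-n-j}\frac{(k-j)!}{k!}\le\rho^{k-n}\Big(\frac e{\rho k}\Big)^j .$$
Put $\xi_j=s^2z_j$, and let $\xi_*>0$ be a uniform bound on $|\xi_j|$. Define
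$$\chi(\xi)=\prod_j(\xi-\xi_j),\qquad L=\prod_j(1-\xi_jJ)=\prod_{\xi_j>0}(1-\xi_j^2J^2),$$
where the last equality uses the symmetry of the anchors. Then $\partial^nL=\chi(\partial)$. Expanding the product gives, for $k\ge n$,
$$|(Lv-v)_k|\le\rho^{k-n}\Big[\Big(1+\frac{e^2\xi_*^2}{\rho^2k^2}\Big)^{n/2}-1\Big]\le\frac{C\rho^{k-n}}k.\tag{20}$$
This estimate uses only the coefficient bound in (19).

*Error functions.* Put $\tilde v=v-s^2J(zv)$. Then $\tilde v_0=v_0$, and $|\tilde v_k-v_k|\le C\rho^{k-n}/k$ for $k\ge1$. The derivative $\tilde v'=h'/W$ is a linear combination of the $e^{\xi_jz}$, so $\partial^{n+1}L\tilde v=0$. Thus $(L\tilde v)_k=0$ for $k>n$. Applying (20) to a constant multiple of $\tilde v$ gives $|v_k|\le C\rho^{k-n}/k$ for $k>n$. By (19), condition (2) follows.

*Gaussians.* Here $v=te^{s^2z^2/2}+\sum_jt_je^{\xi_jz}$ for real numbers $t,t_j$. Let $\xi\sim\mathcal N(0,s^2)$, so that $e^{s^2z^2/2}=\mathbb E[e^{\xi z}]$. The $k$th coefficient of $e^{\xi z}$ is the modified Bessel function
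$$I_k(\xi)=\sum_{i\ge0}\frac{(\xi/2)^{k+2i}}{i!\,(k+i)!}.$$
The function $Le^{\xi z}$ differs from $\xi^{-n}\chi(\xi)e^{\xi z}$ by a polynomial of degree less than $n$. Hence, for $k\ge n$,
$$(Lv)_k=t\,\ell_k,\qquad\ell_k=\mathbb E[\xi^{-n}\chi(\xi)I_k(\xi)].$$
We claim that
$$\sum_{j\ge1}\rho^{-j}|\ell_{n+j}|=o(1)\,|\ell_n|.\tag{21}$$
Given this, (19) and (20) at $k=n$ show that $|t\ell_n|\le C$. For $k>n$, (20) gives $\rho^{n-k}|v_k|\le\rho^{n-k}|t\ell_k|+C/k$. Condition (2) then follows from (19) and (21).

To prove (21), put $F(\xi)=2^nn!\,\xi^{-n}\chi(\xi)I_n(\xi)$, so that $\mathbb EF=2^nn!\,\ell_n$. The Bessel series gives $1\le2^nn!\,\xi^{-n}I_n(\xi)\le e^{|\xi|}$. Since $n$ is even, $\chi(\xi)=\prod_{\xi_j>0}(\xi^2-\xi_j^2)$. Consequently:

- $|F|\le\xi_*^ne^{\xi_*}$ for $|\xi|\le\xi_*$;
- $0\le F\le|\xi|^ne^{|\xi|}$ for $|\xi|\ge\xi_*$;
- $F\ge(\xi_*+1)^n$ for $|\xi|\ge2\xi_*+1$.

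For large $n$ it follows that $\mathbb EF\ge\frac12\mathbb E|F|\ge1$.

Termwise comparison of the Bessel series gives
$$2^nn!\sum_{j\ge1}\rho^{-j}|\ell_{n+j}|\le\mathbb E\big[|F(\xi)|\,\Sigma(\xi)\big],\qquad\Sigma(\xi)=\sum_{j\ge1}\Big(\frac{|\xi|}{2\rho}\Big)^j\frac{n!}{(n+j)!}.$$
For $|\xi|\le n^{2/3}$ we have $\Sigma\le Cn^{-1/3}$. For $|\xi|>n^{2/3}$ we have $|F|\Sigma\le\exp(|\xi|^{3/2}\log|\xi|+C|\xi|)$. This last function is integrable under the law of $\xi$, so the contribution of the second region tends to zero. Hence $\mathbb E[|F|\Sigma]=o(1)\,\mathbb EF$, which is (21). ∎

### A.4 Proof of Proposition 4.6

Let $y_i=-1+2i/m$ for $0\le i\le m$. There is a non-trivial relation $\sum_it_i\phi(y_i)=0$, and the constant coordinate forces $\sum_it_i=0$. Let $\nu_\pm$ be the normalised positive and negative parts of $\sum_it_i\delta_{y_i}$. They have the same embedding and disjoint supports in the grid, so $\mathcal W_1(\nu_+,\nu_-)\ge2/m$.

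Let $g$ be the polynomial of degree at most $m$ that equals $1$ on the support of $\nu_+$ and $0$ at the other grid points. Then $\int g\,d(\nu_+-\nu_-)=1$, and Lagrange's formula gives
$$\sup_\Omega|g|\le\sum_{i=0}^m\frac{(\operatorname{diam}\Omega)^m}{(2/m)^m\,i!\,(m-i)!}=\frac{(m\operatorname{diam}\Omega)^m}{m!}\le(e\operatorname{diam}\Omega)^m .$$
Dividing $g$ by this bound gives an element of $\mathcal H$.

Finally, let action $i$ at state $x$ pay $(1-\gamma)y_i$ and lead to an absorbing state that pays the same reward. The return after this action is $y_i$. The policies that choose $i$ with probabilities $\nu_\pm(\{y_i\})$ have return distributions $\nu_\pm$ at $x$. ∎
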